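# Sharp sample size for global and local selection in well-conditioned Gaussian functional autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Panels of functional time series often have fewer time points $n$ than regions $S$ or grid points $M$. We determine how many time points are needed to find which regions, and which age groups, enter an additive functional autoregression. The curves are Gaussian, with an unknown covariance that is well conditioned on the grid and decays geometrically in time. A bounded number of regions acts on each of $L$ age groups of $m=M/L$ grid points. The coefficient surfaces vanish, and the covariances decay, outside a known band of width $b\le m$. The aim is to select every effect of strength at least $\rho$ and no zero effect.

For each small fixed $\rho$ outside a sequence tending to zero, there is an integer $\ell$ for which the threshold is
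$$nm\min(1,n/b)^{\ell-1}\asymp\log(SL).$$
The lower bound holds for all procedures once $SL$ is large. The upper bound holds for $n\gtrsim\log(2b)$, provided $L=1$ or $m/b$ exceeds a constant. We characterize $\ell$ and find its leading term as $\rho\to0$. Without a band, global selection takes order $M^{1-2/\ell}(\log S)^{1/\ell}+M^{-1}\log S$ time points. With a band of bounded width and $\log S\le M$, a bounded number suffices.

**Keywords:** high-dimensional functional time series; local sparsity; minimax lower bound; moment matching; variable selection

## 1. Introduction

High-dimensional functional time series (HDFTS) tend to be wide, finely sampled and short. The Japanese mortality panel studied by Wang, Guan and Shang (2025) has 47 prefectures and about 100 ages, but only 50 years. Those authors regress each region's curve on the previous curves of all regions. They use a two-level penalty to select the relevant regions (global selection) and the relevant parts of each coefficient surface (local selection). Their oracle theorems, stated under a bounded-eigenvalue assumption, have the normalization $\sqrt{nM}$, which suggests that grid points can replace years. They also observe that effects are concentrated between nearby ages. We ask when $nM$ is the effective sample size for selection, and how much such concentration helps.

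Existing guarantees for sparse autoregression proceed by estimating the coefficients. Basu and Michailidis (2015) treat scalar series and Guo and Qiao (2023) treat functional series. In these results $n$ must dominate $\log S$ and, for curves, a power of the truncation dimension. For scalar responses, local selection is studied by James et al. (2009) and Lin et al. (2017), and high-dimensional model identification by Guo, Li and Du (2026). Lounici et al. (2011) show that many responses can share the cost $\log S$, under a restricted eigenvalue condition on the sample design. Such a condition fails when a single predictor has more coordinates than there are observations.

Some inference remains possible in that regime. For marginal independence of two long vectors, Ramdas et al. (2016) give a lower bound that does not grow with the dimension when the dependence is strong. Conditional independence of Gaussian curves, however, is untestable without restrictions (Lundborg et al., 2022).

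The closest work concerns independent observations in dimension $d$. Li et al. (2014) and Kong and Valiant (2017) estimate the $j$th spectral moment of a covariance from order $d^{1-2/j}$ observations. For a scalar response and unknown covariance, Verzelen and Gassiat (2018) show that explained variance cannot be estimated consistently when $d$ is polynomially larger than $n$. In the well-conditioned case, Kong and Valiant (2018) reach accuracy $O(\varepsilon)$ with about $d^{1-1/\log(1/\varepsilon)}$ observations, and give a lower bound of the same form. A constant factor in $\varepsilon$ changes this exponent, so these bounds do not determine the power of $d$ at a given accuracy. Nor do they give the exponentially small error probabilities needed to search many regions.

We make three contributions, all for Gaussian curves under Assumptions 1–4 below.

First, we find the effective sample size for selection up to constant factors. For global selection it is $nM\min(1,n/b)^{\ell-1}$, where $b$ is the width of the band that carries the surfaces. It is therefore of order $nM$ exactly when $n\gtrsim b$. The result holds for small fixed strengths $\rho$ outside an exceptional sequence, for large $S$, and for $n\gtrsim\log(2b)$. It extends to local selection among age groups that are a sufficiently large multiple of $b$ in width.

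Second, we identify $\ell$. It is the shortest length at which certain traces of products of cross-covariances distinguish every effect of strength $\rho$ from no effect. As $\rho$ decreases, $\ell$ passes through infinitely many values.

Third, we separate selection from estimation. Uniformly consistent estimation of a surface requires $n\gtrsim b$, whereas selection can succeed with polynomially fewer time points.

Our statistics are clipped versions of the cycle statistics of Li et al. (2014) and Kong and Valiant (2017). Polynomial approximation of an inverse covariance follows Kong and Valiant (2018). Pairing such approximation with moment matching goes back to Lepski et al. (1999). Two further arguments make our bounds meet. One turns approximate matching of noncommutative moments into exact matching while preserving the selected regions. The other bounds the Kullback–Leibler divergence between moment-matched models, even when it is large, by a Lindeberg replacement in Wasserstein distance. Each replacement compares two spiked covariance models of the kind studied by Onatski et al. (2014).

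Section 2 specifies the model and the selection algorithm. Section 3 states the theoretical results, Section 4 gives an example, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model specification and selection

We observe centred curves $\mathcal X_{ts}$, for $t=0,\dots,n$ and $s=1,\dots,S$, at ages $u_1,\dots,u_M$. With integrals replaced by Riemann sums, the model of Wang et al. (2025) is
$$\mathcal X_{ts}(u_i)=\sum_{g=1}^S\frac1M\sum_{j=1}^M\beta_{sg}(u_j,u_i)\mathcal X_{t-1,g}(u_j)+\epsilon_{ts}(u_i).\tag{1}$$
Write $X_{ts}\in\mathbb R^M$ for the sampled curve and $A_{sg}(i,j)=\beta_{sg}(u_j,u_i)/M$, so that $X_{ts}=\sum_gA_{sg}X_{t-1,g}+\epsilon_{ts}$. The process is stationary and Gaussian, and $\epsilon_t$ is independent of its past. The errors may be correlated across ages and regions, with unknown covariance. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

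Divide the grid into $L$ consecutive age groups of $m=M/L$ points. The *strength* of region $g$ for age group $V$ of region $s$ is
$$\sigma_{sgV}=\frac1m\sum_{i\in V}\sum_{j=1}^MA_{sg}(i,j)^2.$$
Call $g$ *active* for $(s,V)$ if $\sigma_{sgV}>0$. A procedure *succeeds at level $\rho$* if it selects every triple $(s,g,V)$ with $\sigma_{sgV}\ge\rho$ and none with $\sigma_{sgV}=0$. When all nonzero strengths are at least $\rho$, this is exact recovery. The case $L=1$ is global selection, and $L>1$ is local selection at resolution $m$.

Throughout, an integer $k\ge2$ bounds the number of active regions, $\kappa>1$ bounds the condition number, and an integer $b\in[1,m]$ is the band width.

### 2.1. Cyclic traces of a covariance matrix

A *system of order $q$* is a symmetric matrix $K=(K_{aa'})_{a,a'=0}^{2k}$ with $q\times q$ blocks. Label $0$ is a response, and the labels in $\bullet=\{1,\dots,2k\}$ are predictors. Its regression coefficients and its strength are
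$$B(K)=(B_1,\dots,B_{2k})=K_{0\bullet}K_{\bullet\bullet}^{-1},\qquad \sigma(K)=\|B_1\|_F^2/q.$$
The system is *admissible* if its eigenvalues lie in $[1,\kappa]$ and at most $k$ of the $B_a$ are nonzero.

For a word $\mathbf a=(a_1,\dots,a_j)$ of labels, the *cyclic trace* of length $j$ is
$$\tau_{\mathbf a}(K)=\operatorname{tr}(K_{a_1a_2}K_{a_2a_3}\cdots K_{a_ja_1}).$$
Direct sums of systems are taken block by block, and cyclic traces are additive under direct sums.

Define
$$\rho_\ell=\sup\sigma(K),\tag{2}$$
where the supremum is over pairs of admissible systems $K,K'$ of any common order such that $\sigma(K')=0$ and all cyclic traces of length at most $\ell$ agree. Thus $\rho_\ell$ is the greatest strength that can be hidden from traces of length up to $\ell$. It depends only on $(\ell,k,\kappa)$ and is nonincreasing in $\ell$.

Given $\ell$, write $\tau(K)$ for the vector of all cyclic traces of length at most $\ell$. We measure such vectors in the maximum norm $|\cdot|$.

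### 2.2. Estimating the cyclic traces

Fix a target $s$, an age group $V$ and a list $U=(g_1,\dots,g_{2k})$ of distinct regions. Let $D$ and $R$ be large constants, with $D$ an integer. If $m>Db$, divide $V$ into consecutive windows with sizes in $[Db,2Db]$. Otherwise use the single window $V$.

Put $h=\lfloor n/(2\ell)\rfloor$ and take the separated time segments
$$I_i=\{2(i-1)h+1,\dots,(2i-1)h\},\qquad i=1,\dots,\ell.$$
For a window $W$, let $Z_a^{(i)}$ be the $h\times|W|$ matrix whose rows, for $t\in I_i$, are $X_{ts}[W]$ if $a=0$ and $X_{t-1,g_a}[W]$ otherwise.

Let $[Z]_r$ be $Z$ with its singular values truncated at $r$. Put $\bar h=\max(h,|W|)$ and $\tilde Z=[Z]_{R\sqrt{\bar h}}$. For a word of length $j\le\ell$, define
$$H_i=\big[\tilde Z_{a_i}^{(i-1)}\tilde Z_{a_i}^{(i)\top}\big]_{R^2\sqrt{h\bar h}},\qquad \widehat T_{\mathbf a,W}=h^{-j}\operatorname{tr}(H_1\cdots H_j).\tag{3}$$
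Superscript $(0)$ means $(j)$, and the outer truncation is omitted when $j=1$. Finally, set
$$\hat\tau_{sVU}=\Big(m^{-1}\sum_W\widehat T_{\mathbf a,W}\Big)_{\mathbf a}.$$

### 2.3. Selection algorithm

Take $\ell$ and $\rho$ as in Theorem 2 below, and put $\rho'=(\rho+\rho_\ell)/2$. With $K$ ranging over admissible systems of all orders $q$, let
$$\mathcal A=\{\tau(K)/q:\sigma(K)\ge\rho'\},\qquad\mathcal N=\{\tau(K)/q:\sigma(K)=0\}.$$
Lemma 2 shows that these bounded sets are at a positive distance, which we denote by $5\eta$. Fix a finite $\eta$-net $\mathcal A_0\subset\mathcal A$. These objects do not depend on $n,S,M,L$ or $b$.

- **Step 1.** Compute $\hat\tau_{sVU}$ for all $s$, $V$ and $U$.
- **Step 2.** Select $(s,g,V)$ if there is a set $T\ni g$ of $k$ regions such that $\operatorname{dist}(\hat\tau_{sVU},\mathcal A_0)\le2\eta$ for every list $U$ that starts with $g$ and contains $T$.

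For fixed constants, the number of operations is polynomial in $n$, $M$ and $S$, with an exponent depending on $k$.

## 3. Theoretical results

Fix $\varphi\in(0,1)$ and let $S\ge2k+1$. Let $\mathcal P$ be the class of stationary Gaussian processes (1) satisfying the following assumptions.

**Assumption 1.** For each $(s,V)$, at most $k$ regions are active.

**Assumption 2.** For every $s$ and every set $U$ of $2k$ regions, the covariance matrix of $(X_{ts},(X_{t-1,g})_{g\in U})$ has eigenvalues in $[1,\kappa]$.

**Assumption 3.** For all $s,g$ and $\delta\ge1$, $\|\operatorname{Cov}(X_{t+\delta,s},X_{tg})\|\le\kappa\varphi^{\delta-1}$.

**Assumption 4.** $A_{sg}(i,j)=0$ whenever $|i-j|>b$. Moreover, for all $g,g',i$ and $r\ge1$,
$$\sum_{j:|i-j|>rb}\operatorname{Cov}\{\mathcal X_{tg}(u_i),\mathcal X_{tg'}(u_j)\}^2\le\kappa^2/r.$$

Assumption 4 is vacuous when $b=m=M$. Assumption 2 is a population counterpart of the eigenvalue condition of Wang et al. (2025). It involves only $2k+1$ curves at a time, so common factors across regions are allowed.

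Assumption 2 also gives strength a forecasting interpretation. If $g$ is dropped from the active regions, the mean squared error of the best forecast from the remaining ones, averaged over $V$, rises by between $\sigma_{sgV}$ and $\kappa\sigma_{sgV}$. A fixed $\rho$ therefore describes effects that account for a nonvanishing share of the variance.

We first locate the thresholds (2). Put
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 1.** *For every $\ell\ge2$,*
$$\frac{(1-\theta^2)^2}{\ell}\,\theta^{\ell+2}\le\rho_\ell\le16\kappa\,\theta^{\ell-1}.$$

Let $\ell_0$ be the least integer with $64\kappa\theta^{\ell_0-4}\le1$. By Theorem 1, each $\rho\in(0,\rho_{\ell_0-1})$ outside the sequence $(\rho_j)$ determines a unique $\ell\ge\ell_0$ with $\rho_\ell<\rho<\rho_{\ell-1}$. As $\rho\to0$,
$$\ell=\frac{\log(1/\rho)}{\log(1/\theta)}+O(\log\log(1/\rho)).$$
The main theorem shows that this integer determines the sample size.

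**Theorem 2.** *Let $\ell\ge\ell_0$ and $\rho_\ell<\rho<\rho_{\ell-1}$, and put*
$$N_\ell=nm\min(1,n/b)^{\ell-1}.$$
*There are constants $c,C>0$, depending only on $k,\kappa,\varphi,\rho$, such that the following hold for all $n,L\ge1$, $S\ge2k+1$ and $1\le b\le m$.*

*(a) Suppose that $L=1$ or $m\ge Cb$. If $n\ge C\log(2b)$ and $N_\ell\ge C\log(SL)$, then the algorithm of Section 2.3 succeeds at level $\rho$ with probability at least $1-e^{-cN_\ell}$ for every process in $\mathcal P$.*

*(b) If $SL\ge C$ and $N_\ell\le c\log(SL)$, then every procedure succeeds at level $\rho$ with probability less than $1/2$ for some process in $\mathcal P$.*

Suppose that $SL\ge C$, and that $L=1$ or $m\ge Cb$. Solving for $n$, the least number of time points that permits success with probability $1/2$ over $\mathcal P$ is
$$n^*\asymp\frac{\log(SL)}m+b\Big(\frac{\log(SL)}{bm}\Big)^{1/\ell},\tag{4}$$
apart from an additive $O(\log 2b)$ in the upper bound.

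For global selection without local sparsity, $b=m=M$. The additive term is then absorbed, and
$$n^*\asymp M^{1-2/\ell}(\log S)^{1/\ell}+M^{-1}\log S.$$
If instead $b^{\ell-1}\log S\le M$, then $O(\log2b)$ time points suffice for global selection. This number does not grow with $S$, although neither the surfaces nor the covariances are assumed to be smooth in age.

Estimating the surfaces is harder.

**Theorem 3.** *If $n+1\le b/6$, then every estimator $\widehat A_{12}$ satisfies*
$$\sup_{\mathcal P}M^{-1}\,\mathbb E\|\widehat A_{12}-A_{12}\|_F^2\ge\theta^2/2.$$

When $b\to\infty$ and $\log(SL)=o(bm)$, formula (4) gives $n^*=o(b)$. Selection is then possible at sample sizes where no estimator of the surfaces is uniformly consistent.

## 4. An effect hidden along the age axis

The following example shows why long traces are needed. Fix $p\ge1$, and put $\mu=(\kappa+1)/2$ and $\nu=(\kappa-1)/4$. In a system of order $p$, let $x$ be the first coordinate of predictor 1, let $z_1,\dots,z_p$ be the coordinates of predictor 2, and let $y$ be the first coordinate of the response. Give every coordinate variance $\mu$. Give covariance $\nu$ to neighbours on the path
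$$x-z_1-\cdots-z_p-y,$$
and covariance zero to all other pairs.

Let $P_{ij}$ be this system with the link $xz_1$ kept only if $i=1$ and the link $z_py$ kept only if $j=1$. All its eigenvalues lie in $[\mu-2\nu,\mu+2\nu]=[1,\kappa]$. Set
$$K=P_{11}\oplus P_{00},\qquad K'=P_{10}\oplus P_{01}.$$
Both systems are admissible. Also $\sigma(K')=0$, because $y$ is isolated in $P_{10}$ and $x$ is isolated in $P_{01}$.

A cyclic trace is a weighted sum over closed walks. A closed walk that uses both end links has at least $2p+2$ steps, and every other walk contributes equally to $K$ and $K'$. Hence all cyclic traces of length at most $2p+1$ agree.

Let $d_j$ be the determinant of the $j\times j$ tridiagonal matrix with diagonal $\mu$ and off-diagonal $\nu$. From $d_j=\mu d_{j-1}-\nu^2d_{j-2}$ and $\mu/\nu=\theta+\theta^{-1}$,
$$d_j=\nu^j\,\frac{\theta^{-j}-\theta^{j+2}}{1-\theta^2}.$$
In $P_{11}$, the coefficient of $x$ in the regression of $y$ has modulus $\nu^{p+1}/d_{p+1}$ by Cramer's rule. Therefore
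$$\sigma(K)\ge\frac{(1-\theta^2)^2\theta^{2p+2}}{2p}.\tag{5}$$
The rate $\theta$ is the classical decay rate for inverses of band matrices (Demko et al., 1984).

## 5. Conclusion

In the model studied here, grid points fully replace time points for selection once $n$ reaches the band width. Below that width, the effective sample size is reduced by the factor $(n/b)^{\ell-1}$, and no procedure avoids this loss. Local sparsity thus lowers the number of years needed even for global selection.

Several limitations remain. The strength $\rho$ and the sparsity $k$ are fixed. A surface that stays bounded as $M\to\infty$ has strength $O(1/M)$ and is outside this regime. Assumption 2 excludes smooth curves in their raw coordinates. When $b=m=M$, the assumptions may instead be imposed after a known invertible linear transformation of each curve, such as differencing, which does not change the active regions. We do not determine the sharp rate at the exceptional values $\rho=\rho_\ell$. The constants of the algorithm are not explicit, and a practical calibration is left open.

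## Appendix

Constants $c,C$ may change from line to line. They never depend on $n,S,M,L$ or $b$. Let $\mathcal W_2$ be the quadratic Wasserstein distance and $\gamma$ the standard Gaussian law. We use three known results.

- **(G)** If $x$ is Gaussian with covariance of norm at most $\Lambda$ and $F$ is $\lambda$-Lipschitz, then $\mathbb P(|F(x)-\mathbb EF(x)|>u)\le2\exp\{-u^2/(2\Lambda\lambda^2)\}$.
- **(T)** For every probability law $Q$, $\mathcal W_2^2(Q,\gamma)\le2\,\mathrm{KL}(Q\|\gamma)$ (Talagrand, 1996).
- **(W)** Let $O$ be a Haar orthogonal $d\times d$ matrix. Then $\mathbb E\prod_{i=1}^rO(x_i,y_i)$ is zero for odd $r$. For even $r$ it equals $\sum_{\pi,\pi'}w_d(\pi,\pi')\,1_\pi(x)1_{\pi'}(y)$, for coefficients $w_d$ that do not depend on $x,y$. The sum is over pairings of $\{1,\dots,r\}$, and $1_\pi$ indicates that paired indices are equal (Collins and Śniady, 2006).

### Proof of Theorem 1

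Let $p=\lfloor\ell/2\rfloor$. The lower bound follows from (5), since $2p\le\ell\le2p+1$.

For the upper bound, rescaling the $p$th Chebyshev polynomial gives a polynomial $P$ of degree $p-1$ with
$$|1-xP(x)|\le\frac2{\theta^p+\theta^{-p}}\le2\theta^p\quad\text{on }[1,\kappa].$$
For admissible $K$, put $\tilde B=K_{0\bullet}P(K_{\bullet\bullet})=BK_{\bullet\bullet}P(K_{\bullet\bullet})$. Then
$$\|\tilde B-B\|_F\le2\theta^p\|B\|_F,\qquad\|B\|^2\le\kappa.\tag{6}$$
The second bound follows from $BB^\top\preceq BK_{\bullet\bullet}B^\top\preceq K_{00}$.

Each $\|\tilde B_a\|_F^2$ is a linear combination of cyclic traces of length at most $2p$, with coefficients independent of $K$ and $q$. For a pair in (2), the two values of $\|\tilde B_1\|_F$ therefore agree. Applying (6) to both systems gives $\|B_1(K)\|_F\le4\theta^p\sqrt{\kappa q}$. Hence $\rho_\ell\le16\kappa\theta^{2p}\le16\kappa\theta^{\ell-1}$. ∎

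### Proof of Theorem 2(a)

Definition (2) concerns exact agreement of traces, whereas the algorithm needs a margin. The first two lemmas provide one. Let $\mathbb V$ be the linear span of $\tau(K)$ over all systems of all orders, positive definite or not.

**Lemma 1.** *There are $q_0$ and $c_0>0$ with the following property. For each predictor label $e$ and each $v\in\mathbb V$ with $|v|\le c_0$, there are admissible systems $E,E'$ of order $q_0$ such that $\tau(E')-\tau(E)=v$ and $B_a(E)=B_a(E')=0$ for all $a\ne e$.*

*Proof.* Fix $e$. The coefficients other than $B_e$ vanish exactly when
$$K_{0a}=K_{0e}K_{ee}^{-1}K_{ea}\qquad(a\in\bullet).\tag{7}$$
The solutions of (7) are parametrized rationally by $(K_{00},K_{0e},K_{\bullet\bullet})$ with $K_{ee}$ invertible. Let $\Theta_q$ be the nonempty open set of parameters of order $q$ for which all eigenvalues lie in $(1,\kappa)$. We claim that the directional derivatives of $\tau$, over all $q$ and all points of $\Theta_q$, span $\mathbb V$.

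Suppose that a linear functional $\psi$ annihilates these derivatives. The rational function $\psi\circ\tau$ is then constant on an open set, and hence on all solutions of (7) of order $q$. Replacing $K$ by $\varepsilon K$ and letting $\varepsilon\to0$ shows that the constant is zero.

Now take any system $K$ with $K_{ee}$ invertible, and put $Q_a=K_{0a}-K_{0e}K_{ee}^{-1}K_{ea}$. Define a system $K^\varepsilon$ of order $2q$ by
$$K^\varepsilon_{ee}=\begin{pmatrix}K_{ee}&0\\0&\varepsilon^2I\end{pmatrix},\quad K^\varepsilon_{0e}=\begin{pmatrix}K_{0e}&\varepsilon I\\0&0\end{pmatrix},\quad K^\varepsilon_{ea}=\begin{pmatrix}K_{ea}&0\\\varepsilon Q_a&0\end{pmatrix}\quad(a\ne0,e).$$
The transposed blocks are set by symmetry, and all other blocks are those of $K\oplus0$. Multiplication shows that $K^\varepsilon$ satisfies (7), so $\psi(\tau(K^\varepsilon))=0$. Letting $\varepsilon\to0$ gives $\psi(\tau(K))=0$. By continuity this holds for all $K$, which proves the claim.

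Choose finitely many points and directions whose derivatives form a basis of $\mathbb V$. Let $E\in\Theta_{q_0}$ be the direct sum of those points. By additivity, the derivative of $\tau:\Theta_{q_0}\to\mathbb V$ at $E$ is onto. The submersion theorem shows that the image contains a ball of $\mathbb V$ around $\tau(E)$. By symmetry, the same constants serve for every $e$. ∎

**Lemma 2.** *If $\ell\ge\ell_0$ and $\rho'>\rho_\ell$, then $\operatorname{dist}(\mathcal A,\mathcal N)>0$.*

*Proof.* Suppose not. For arbitrarily small $\varepsilon>0$, taking direct sums of copies gives admissible $K,K'$ of a common order $q\ge1/\varepsilon$ with
$$\sigma(K)\ge\rho',\qquad\sigma(K')=0,\qquad|\tau(K)-\tau(K')|\le\varepsilon q.$$
Let $T,T'$ be their sets of labels with nonzero coefficients.

Suppose first that $T\cap T'=\emptyset$. With $p=\lfloor\ell/2\rfloor$, the definition of $\ell_0$ gives $2\theta^p\le1/4$. The quantity
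$$F=\sum_{a\in T}\|\tilde B_a\|_F^2-\sum_{a\in T'}\|\tilde B_a\|_F^2$$
is one of finitely many fixed linear functionals of $\tau$, so $F(K)-F(K')\le C\varepsilon q$. But (6) gives
$$F(K)\ge\Big(\frac9{16}-\frac1{16}\Big)\|B(K)\|_F^2\ge\frac{\rho'q}2,\qquad F(K')\le0.$$
This is impossible for small $\varepsilon$.

Otherwise choose $e\in T\cap T'$ and put $r=\lceil\varepsilon q/c_0\rceil$. Apply Lemma 1 with $v=(\tau(K)-\tau(K'))/r$. The systems $K\oplus E^{\oplus r}$ and $K'\oplus E'^{\oplus r}$ have equal trace vectors. Their sets of nonzero coefficients are still $T$ and $T'$, so they form a pair in (2). The first has strength at least $\rho'q/(q+rq_0)$, which exceeds $\rho_\ell$ for small $\varepsilon$. This contradicts (2). ∎

**Lemma 3.** *Let $D,R$ be sufficiently large constants. Suppose that $n\ge C\log(2b)$, and that $L=1$ or $m\ge Cb$. Let $U$ contain every region active for $(s,V)$. Then there is an admissible system $K$ of order $q\in[m,m+2b]$, with $q=m$ if $L=1$, such that $\sigma(K)=(m/q)\sigma_{sg_1V}$ and*
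$$\mathbb P\big(|\hat\tau_{sVU}-\tau(K)/q|>\eta\big)\le Ce^{-cN_\ell}.$$

*Proof. Step 1: the system.* Let $V^+$ consist of the grid points within distance $b$ of $V$, and put $q=|V^+|$. Extend $X_{ts}[V]$ to $V^+$ by independent standard normal coordinates. Let $K$ be the joint covariance of this vector and the $X_{t-1,g_a}[V^+]$.

By (1) and Assumption 4, $B_a(K)$ is $A_{sg_a}[V,V^+]$ padded with zero rows. Assumptions 1 and 2 make $K$ admissible, and its strength is as stated.

*Step 2: restriction to windows.* Let $K^W$ be the restriction of $K$ to a window $W$. Let $K^\circ$ keep the entries of $K$ whose two ages lie in the same window, and be zero elsewhere. Then $\tau(K^\circ)=\sum_W\tau(K^W)$.

For $r\ge1$, the entries of $K$ with ages more than $(r+1)b$ apart have sum of squares at most $Cm/r$. For $K_{00}$ and $K_{\bullet\bullet}$ this is Assumption 4. For $K_{0\bullet}=BK_{\bullet\bullet}$ it holds because $\|B\|^2\le\kappa$ and these entries involve only entries of $K_{\bullet\bullet}$ with ages more than $rb$ apart.

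Every other nonzero entry of $K-K^\circ$ has an age in $V^+\setminus V$, or an age within $(r+1)b$ of a boundary between windows. There are at most $m/(Db)$ such boundaries, and every row of $K$ has norm at most $\kappa$. Taking $r=\sqrt D$ gives
$$\|K-K^\circ\|_F^2\le C\{mD^{-1/2}+q-m\}.$$
The blocks of both matrices have norm at most $\kappa$, so telescoping gives
$$|\tau(K)-\tau(K^\circ)|\le\ell\kappa^{\ell-1}\sqrt q\,\|K-K^\circ\|_F.$$
For $D$ large and $(q-m)/m$ small, it follows that
$$\Big|m^{-1}\sum_W\tau(K^W)-\tau(K)/q\Big|\le\eta/3.\tag{8}$$

*Step 3: concentration.* Singular value truncation is the Frobenius projection onto an operator-norm ball. It is therefore 1-Lipschitz, and it does not increase rank.

Suppose the data in one window move by Euclidean distance $u$. Each $H_i$ then changes by a matrix of Frobenius norm at most $2R\sqrt{\bar h}\,u$ and rank at most $2\min(h,|W|)$. The nuclear norm of this change is at most $C\sqrt{h|W|}\,u$. The other $j-1$ factors in (3) have norm at most $R^2\sqrt{h\bar h}$. Thus
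$$\operatorname{Lip}(\widehat T_{\mathbf a,W})^2\le C\frac{|W|}h\Big(\frac{\bar h}h\Big)^{j-1}.\tag{9}$$
Different windows use disjoint coordinates. Each component of $\hat\tau_{sVU}$ therefore has squared Lipschitz constant at most
$$C(mh)^{-1}\max(1,b/h)^{\ell-1}\le C/N_\ell.$$

List the entries of all the $Z_a^{(i)}$ in one Gaussian vector, with repetitions if $s\in U$. By Assumptions 2 and 3, its covariance block at times $t,t'$ has norm at most $C\varphi^{|t-t'|}$. Its covariance therefore has norm at most a constant $\Lambda$. By (G),
$$\mathbb P\big(|\hat\tau_{sVU}-\mathbb E\hat\tau_{sVU}|>\eta/3\big)\le Ce^{-cN_\ell}.\tag{10}$$

*Step 4: bias.* Fix a window and a word. Let $\Sigma$ be the covariance of the data used, and let $\Sigma_*$ be the covariance obtained by making the time segments independent. The dimension is at most $Ch|W|$, and
$$\|\Sigma^{1/2}-\Sigma_*^{1/2}\|^2\le\|\Sigma-\Sigma_*\|\le C\varphi^h.$$
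Couple the two laws through a common standard normal vector. By (9), the two expectations of $\widehat T_{\mathbf a,W}$ differ by at most $C|W|b^\ell\varphi^{h/2}$.

Now take the segments to be independent. Without truncation, (3) equals
$$\operatorname{tr}\prod_{i=1}^j\big(h^{-1}Z_{a_i}^{(i)\top}Z_{a_{i+1}}^{(i)}\big),\qquad a_{j+1}=a_1,$$
whose expectation is $\tau_{\mathbf a}(K^W)$.

For unit vectors $y,z$, the Gaussian variable $y^\top Z_a^{(i)}z$ has variance at most $\Lambda$. Using $1/4$-nets of the two spheres, for $R$ large,
$$\mathbb P\big(\|Z_a^{(i)}\|>R\sqrt{\bar h}\big)\le2\cdot9^{2\bar h}e^{-R^2\bar h/(8\Lambda)}\le2e^{-h}.$$
For $j\ge2$, condition on a value of $Z_{a_i}^{(i-1)}$ of norm at most $R\sqrt{\bar h}$. Bilinear forms of the $h\times h$ matrix $Z_{a_i}^{(i-1)}Z_{a_i}^{(i)\top}$ in unit vectors are then centred Gaussian, with variance at most $\Lambda R^2\bar h$. Nets in $\mathbb R^h$ show that its norm exceeds $R^2\sqrt{h\bar h}$ with probability at most $2e^{-h}$. Hence some truncation acts with probability at most $Ce^{-h}$.

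With or without truncation, the statistic is bounded by $|W|h^{-j}$ times a product of $2j$ norms $\|Z_a^{(i)}\|$. The first net bound, applied at all large $R$, shows that this quantity has $L^2$ norm at most $C|W|(\bar h/h)^j$. By Cauchy–Schwarz, truncation changes the mean by at most $C|W|b^\ell e^{-h/2}$. Summing over windows,
$$\Big|\mathbb E\hat\tau_{sVU}-m^{-1}\sum_W\tau(K^W)\Big|\le Cb^\ell(\varphi^{h/2}+e^{-h/2})\le\eta/3$$
when $n\ge C\log(2b)$. Combining this with (8) and (10) proves the lemma. ∎

We now complete part (a). With probability at least $1-CLS^{2k+1}e^{-cN_\ell}$, the approximation in Lemma 3 holds for all $(s,V,U)$ to which it applies. This probability has the required form when $N_\ell\ge C\log(SL)$. Work on this event, and enlarge $C$ so that $\rho m/q\ge\rho'$.

If $\sigma_{sgV}\ge\rho$, choose $T$ to contain all active regions. For every list $U$ in Step 2 of the algorithm, $\tau(K)/q\in\mathcal A$. Hence $\hat\tau_{sVU}$ is within $2\eta$ of $\mathcal A_0$, and the triple is selected.

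If $\sigma_{sgV}=0$, take any set $T\ni g$ of size $k$. Some list $U$ starts with $g$ and contains both $T$ and all active regions. For this list, $\tau(K)/q\in\mathcal N$, so $\hat\tau_{sVU}$ is at distance at least $4\eta$ from $\mathcal A_0$. The triple is not selected. ∎

### Proof of Theorem 2(b)

Since $\rho<\rho_{\ell-1}$, there are admissible $K,K'$ of a common order $q$ such that $\sigma(K)>\rho$, $\sigma(K')=0$, and all cyclic traces of length less than $\ell$ agree. Fix them, and fix $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)^2\sigma(K)\ge\rho$. Put
$$\lambda=\kappa-\tfrac12,\qquad\Delta=(K-\kappa I)/\lambda,\qquad\Delta'=(K'-\kappa I)/\lambda.$$
The eigenvalues of $\Delta$ and $\Delta'$ lie in $[-\zeta,0]$, where $\zeta=(\kappa-1)/\lambda<1$. Expanding the products shows that their cyclic traces of length less than $\ell$ also agree.

A *random rotation* is a matrix $O=\operatorname{diag}(O_0,\dots,O_{2k})$ with independent Haar orthogonal blocks. Pad $\Delta$ with zeros to order $d\ge q$. Draw a random rotation $O$, and then $n$ independent rows from $N(0,I+O\Delta O^\top)$. Let $f_\Delta$ be the density of the resulting array with respect to $\gamma$. It is bounded because $\Delta\preceq0$. Set
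$$F=\varepsilon+(1-\varepsilon)f_\Delta,\qquad F'=\varepsilon+(1-\varepsilon)f_{\Delta'}.$$

**Lemma 4.** *If $1\le n\le cd$, then $\mathcal W_2^2(F\gamma,F'\gamma)\le C(n/d)^\ell$.*

*Proof. Step 1: low-order terms agree.* The Hermite coefficients of $f_\Delta$ are generated by
$$\int e^{\langle\xi,x\rangle-\|\xi\|_F^2/2}f_\Delta(x)\,d\gamma(x)=\mathbb E_O\exp\Big(\frac12\sum_{t=1}^n\xi_t^\top O\Delta O^\top\xi_t\Big).$$
Thus $f_\Delta=\sum_jf_{\Delta,j}$ in $L^2(\gamma)$. The term $f_{\Delta,j}$ has Hermite degree $2j$, is homogeneous of degree $j$ in $\Delta$, and is determined by $\mathbb E_O(\sum_t\xi_t^\top O\Delta O^\top\xi_t)^j$.

Apply (W) to each $O_a$ in this expectation. The indices of the $j$ factors of $\Delta$ are paired within each label, so summing over them gives products of cyclic traces of total length $j$. Hence $f_{\Delta,j}=f_{\Delta',j}$ for $j<\ell$.

*Step 2: the remaining terms are small.* A Gaussian integral and Haar invariance give, for $0\le z\le1$,
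$$\sum_jz^j\|f_{\Delta,j}\|_{L^2(\gamma)}^2=\int f_{z\Delta}f_\Delta\,d\gamma=\mathbb E_O\det(I-z\Delta O\Delta O^\top)^{-n/2}.$$
Let $\chi\le1$ be the largest norm of the upper left $q\times q$ corners of the $O_a$. The matrix $\Delta O\Delta O^\top$ has at most $(2k+1)q$ nonzero eigenvalues, each of modulus at most $\zeta^2\chi^2$. The Taylor coefficients of the determinant power are therefore dominated by those of $(1-z\zeta^2\chi^2)^{-\omega}$, where $\omega=(2k+1)qn/2$.

With rising factorials,
$$\frac{(\omega)_{\ell+i}}{(\ell+i)!}\le\frac{(\omega)_\ell}{\ell!}\,\frac{(\omega+\ell)_i}{i!}.$$
Consequently,
$$\sum_{j\ge\ell}\|f_{\Delta,j}\|_{L^2(\gamma)}^2\le\frac{(\omega)_\ell}{\ell!}\,\mathbb E\big[\chi^{2\ell}(1-\zeta^2\chi^2)^{-\omega-\ell}\big]\le Cn^\ell\,\mathbb E\big[\chi^{2\ell}e^{Cn\chi^2}\big].$$
The even moments of a Haar entry are at most those of $N(0,1/d)$. Since $\chi^2$ is bounded by a sum of $(2k+1)q^2$ squared entries, convexity gives $\mathbb Ee^{c'd\chi^2}\le C$ for some $c'>0$. The last display is thus at most $C(n/d)^\ell$ when $n\le cd$. The same bound holds for $\Delta'$, and Step 1 yields
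$$\|F-F'\|_{L^2(\gamma)}^2\le C(n/d)^\ell.\tag{11}$$

*Step 3: transport.* We prove directly a comparison of the type given by Peyre (2018). For a large integer $r$, put $F_i=F+(i/r)(F'-F)$ for $0\le i\le r$. Then $F_i\ge\varepsilon$, and
$$F_{i+1}=(F_i-\varepsilon)+\varepsilon G,\qquad G=1+\frac{F'-F}{r\varepsilon}.$$
Since $F$ and $F'$ are bounded, $G$ is a probability density for large $r$. Leave the common mass $(F_i-\varepsilon)\gamma$ in place, and transport $\varepsilon\gamma$ to $\varepsilon G\gamma$. By (T) and $\mathrm{KL}(G\gamma\|\gamma)\le\int(G-1)^2d\gamma$,
$$\mathcal W_2^2(F_i\gamma,F_{i+1}\gamma)\le\frac{2\|F-F'\|_{L^2(\gamma)}^2}{r^2\varepsilon}.$$
The triangle inequality over $i$, together with (11), completes the proof. ∎

For a large integer $b'$, define a random system $\mathbf K$ of order $b'$ as follows. Take $J=\lfloor(1-\varepsilon)b'/q\rfloor$ slots of order $q$. Fill each slot independently with $K$ with probability $1-\varepsilon$, and with $\kappa I$ otherwise. Fill the remaining $b'-Jq$ coordinates with $\kappa I$, and conjugate the direct sum by a random rotation. Define $\mathbf K'$ in the same way from $K'$. Both systems are admissible, and $\sigma(\mathbf K')=0$.

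Let $Q$ and $Q'$ be the laws of $n$ rows that are conditionally independent and centred Gaussian, with covariance $\mathbf K$ and $\mathbf K'$ respectively.

**Lemma 5.** *If $1\le n\le cb'$, then $\mathrm{KL}(Q\|Q')\le Cb'^2(n/b')^\ell$.*

*Proof.* An array with law $Q$ can be written as $\sqrt\lambda\,Y+\Xi$. Here $\Xi$ is independent of $Y$ and has independent $N(0,1/2)$ entries. The array $Y$ is generated by the same construction, with $I+\Delta$ in place of $K$ and $I$ in place of $\kappa I$. The same representation holds for $Q'$ with $\Delta'$.

Let $\pi_i$ be the law of $Y$ when the first $i$ slots use $\Delta$ and the others use $\Delta'$. To compare $\pi_i$ with $\pi_{i-1}$, consider slot $i$ together with the coordinates outside all slots. They comprise $d=b'-(J-1)q\ge\varepsilon b'$ coordinates for each label.

By Haar invariance, we may apply an independent random rotation to these $d$ coordinates before the final rotation without changing either law. Their data then have laws $F\gamma$ and $F'\gamma$. The data in the other slots are independent of them and have the same law in both cases.

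Couple $F\gamma$ and $F'\gamma$ optimally, and use the same remaining data and the same final rotation. Rotations preserve distances, so Lemma 4 gives $\mathcal W_2(\pi_i,\pi_{i-1})\le C(n/b')^{\ell/2}$. Therefore
$$\mathcal W_2^2(\pi_J,\pi_0)\le Cb'^2(n/b')^\ell.$$

Finally, the divergence between $N(\sqrt\lambda y,I/2)$ and $N(\sqrt\lambda y',I/2)$ is $\lambda\|y-y'\|_F^2$. Joint convexity of the divergence, applied to an optimal coupling, gives $\mathrm{KL}(Q\|Q')\le\lambda\mathcal W_2^2(\pi_J,\pi_0)$. ∎

*Priors for one age group.* We construct priors $\Pi,\Pi'$ on admissible systems of order $m$ with the following properties.

1. Each system is a direct sum over cells of at most $b$ consecutive ages.
2. The strength is zero under $\Pi'$. Under $\Pi$, it is at least $\rho$ with probability at least $1/2$.
3. The divergence between the corresponding laws of $n+2$ rows is at most $CN_\ell$.

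Let $c_1\in(0,1)$ be a small constant. Suppose first that $n<c_1b$, so that $b$ is large. Divide the age group as evenly as possible into $\lceil m/b\rceil$ cells. Their sizes $b'$ lie in $[b/3,b]$. Use independent systems $\mathbf K$ in the cells for $\Pi$, and independent systems $\mathbf K'$ for $\Pi'$.

In each cell, $Jq\ge(1-2\varepsilon)b'$. By Markov's inequality, with probability at least $1/2$, a fraction at least $1-2\varepsilon$ of all slots contains $K$. This proves property 2. Lemma 5, applied with $n+2\le3n$ rows, bounds the divergence by
$$C(m/b)\,b^2(n/b)^\ell=CN_\ell.$$

Suppose next that $n\ge c_1b$, so that $N_\ell\ge c_1^{\ell-1}nm$. Let $\Pi'$ be the point mass at $\mu I$, where $\mu=(\kappa+1)/2$. Let $\Pi$ be the point mass at the same matrix with its $(0,1)$ and $(1,0)$ blocks replaced by $\frac{\kappa-1}2I$. This system has strength $\alpha^2$, where $\alpha=(\kappa-1)/(\kappa+1)\ge\theta$. By Theorem 1 and the definition of $\ell_0$,
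$$\rho<16\kappa\theta^{\ell-2}\le\theta^2.$$
Thus property 2 holds, and the divergence is at most $Cnm\le CN_\ell$.

*Embedding in the time series.* Form $\lfloor S/(2k+1)\rfloor$ disjoint sets of regions, each labelled $0,\dots,2k$. A *site* consists of one such set and one age group. There are $H\ge SL/(4k+2)$ sites.

Give each site a system from the support of $\Pi$ or $\Pi'$. Let the vectors
$$\big(X_{t0}[V],X_{t-1,1}[V],\dots,X_{t-1,2k}[V]\big)$$
be independent over times and sites, with the given systems as covariances. Let any remaining regions be standard white noise.

This process satisfies (1). Regions with label $0$ have the regression coefficients of their systems, and all other regions have zero coefficients. Assumption 1 follows from admissibility. Assumption 2 holds because the covariance of the whole array is block diagonal, with eigenvalues in $[1,\kappa]$. Autocovariances vanish beyond lag one, which gives Assumption 3. Property 1 gives Assumption 4. The observations at a site are a function of $n+2$ of the displayed vectors.

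*Testing bound.* Let $\mathbb P_0$ be the law of the data when all sites draw independently from $\Pi'$. Let $\mathbb P_i$ be the law when site $i$ draws from $\Pi$ instead. Then $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le CN_\ell$.

Let $E_i$ be the event that the effect of label 1 on label 0 is selected at site $i$ and at no other site. If a procedure succeeds with probability at least $1/2$ throughout $\mathcal P$, then $\mathbb P_i(E_i)\ge1/4$ for every $i$. The events are disjoint, so $\mathbb P_0(E_i)\le1/H$ for some $i$. Data processing gives
$$CN_\ell\ge\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac14\log H-\log2.$$
For large $SL$ and small $c$, this contradicts $N_\ell\le c\log(SL)$. ∎

### Proof of Theorem 3

Divide every age group into cells of sizes $b'\in[b/3,b]$, as above. In each cell, draw an independent Haar orthogonal matrix $O$. Use the system with diagonal blocks $\mu I$, with $K_{01}=K_{10}^\top=\frac{\kappa-1}2O$, and with all other blocks zero. Embed these systems with region 1 as label 0 and region 2 as label 1, and let all other regions be white noise. The process lies in $\mathcal P$, and $A_{12}$ equals $\alpha O$ on the cell.

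Condition on the $n+1$ vectors $X_{-1,2},\dots,X_{n-1,2}$ in a cell, and let $P$ be the orthogonal projection onto their span. The map $O\mapsto O(2P-I)$ preserves Haar measure and the conditional law of the data. The two coefficient matrices are at squared Frobenius distance $4\alpha^2(b'-n-1)$. Hence every estimator has Bayes squared error at least $\alpha^2(b'-n-1)\ge\alpha^2b'/2$ on this cell. Summing over the cells and using $\alpha\ge\theta$ completes the proof. ∎
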